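\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\G}{{\mathcal G}}
\allowdisplaybreaks

\title{Deciding the Graver and Markov complexities\\
of a pair of integer matrices is NEXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deciding whether the Graver complexity of a pair $(A,B)$ of
integer matrices is at least a given number is NEXP-complete, even for $0/1$
matrices. For $A$ with finite fibers the same holds for the Markov complexity,
which is NEXP-hard even to approximate. For ordinary Lawrence liftings, where
$B$ is the identity, we prove NP-hardness: for every constant $C$, both
complexities of the incidence matrix of a bipartite graph with $e$ edges are
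NP-hard to approximate within a factor $C^e$.
\end{abstract}

\section{Introduction and the main results}

Many integer programs and many models for contingency tables consist of $h$
blocks, each constrained by a matrix $A$ and linked to the others by a matrix
$B$. However large $h$ is, an element of the Graver basis changes at most
$g(A,B)$ blocks, and a Markov basis needs to change at most $m(A,B)$ blocks at a
time. These numbers are the Graver complexity and the Markov complexity. Santos
and Sturmfels \cite{santos03} introduced them for $B=I$, where we write $g(A)$
and $m(A)$. Ho\c{s}ten and Sullivant \cite{hosten07} extended them to pairs, the
form in which they are used for hierarchical models and for $n$-fold integer
programming \cite{loera08}.

Very few values are known. For the complete bipartite graph $K_{3,r}$, Berstein
and Onn \cite{berstein09} proved a lower bound of order $2^r$ on the Graver
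complexity, and they proposed the study of this invariant for all graphs. Kudo
and Takemura \cite{kudo12} obtained order $(t-1)^r$ for $K_{t,r}$ and suggested
that other initial sets of circuits might do better. Finhold and Hemmecke
\cite{finhold16} improved the bound for $K_{3,r}$, and remarked that the known
formula for $g(A,B)$ is of little practical use. The Markov complexity is
understood only for special families (\cite{ctv14}, \cite{otv22}).

Each of the lower bounds in \cite{berstein09,kudo12,finhold16} is certified by a
short object called a primitive relation. This raises the question of whether
short certificates, of this or any other kind, can always reach the true value.
We show that for pairs of matrices they cannot, by determining the computational
complexity of both invariants. The closest earlier results that we know are
those of Cifuentes and Onn \cite{cifuentes19}, who proved NP-hardness of several
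problems on the Graver and Gr\"obner bases of a single given matrix. We know of
no earlier hardness theorem for $g$ or $m$.

Integers are written in binary, and reductions are polynomial-time many-one
reductions. We say that $A$ has {\it finite fibers} if its kernel contains no
nonzero nonnegative vector. The other definitions are in the next section.

\begin{Theorem}\label{thm:main}
Let integer matrices $A,B$ with the same number of columns and a positive
integer $k$ be given.
\begin{enumerate}
\item[(i)] Deciding whether $g(A,B)\ge k$ is NEXP-complete. It remains so when
$A$ and $B$ are $0/1$ matrices, and also when $A$ and $B$ are integer matrices
with one row and five rows, respectively.
\item[(ii)] For $A$ with finite fibers, deciding whether $m(A,B)\ge k$ is
NEXP-complete. It remains so when $A$ and $B$ are $0/1$ matrices.
\end{enumerate}
\end{Theorem}

It is a theorem that ${\rm NP}\ne{\rm NEXP}$ \cite{sfm78}. So, without any
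unproved hypothesis, neither invariant can be computed in polynomial time, and
no system of polynomial-size certificates checkable in polynomial time
establishes all true lower bounds. For the Markov complexity, even a very rough
estimate is just as hard.

\begin{Theorem}\label{thm:markov}
Fix $0<\varepsilon<1/2$. For matrices $A,B$ with $n$ columns and entries
$0,\pm1$, where $A$ has finite fibers, it is NEXP-hard to distinguish between
\[
 m(A,B)\le 2^{n^{\varepsilon}}\qquad\text{and}\qquad
 m(A,B)\ge 2^{n^{1-\varepsilon}}.
\]
\end{Theorem}

These two theorems use linking matrices $B\neq I$. For $B=I$ we prove only
NP-hardness, but we prove it for subgraphs of complete bipartite graphs, that
is, for two-way tables with structural zeros.

\begin{Theorem}\label{thm:graph}
Fix $C>1$. Given a positive integer $k$ and a bipartite graph $G$ with $e$ edges
and incidence matrix $A_G$, it is NP-hard to distinguish between $g(A_G)\le k$
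and $g(A_G)\ge C^ek$. The same holds for $m(A_G)$.
\end{Theorem}

Section \ref{sec:prelim} collects definitions and known results. The theorems
are proved in Section \ref{sec:proof}. In Section \ref{sec:discussion} we return
to primitive relations and show that Theorem \ref{thm:markov} has no analogue
for the Graver complexity unless ${\rm NEXP}=\Sigma_2^p$.

\section{Preliminaries}\label{sec:prelim}

For $x,y\in\Z^n$ write $y\sqsubseteq x$ if $x_iy_i\ge0$ and $|y_i|\le|x_i|$ for
all $i$. The {\it Graver basis} $\G(D)$ of an integer matrix $D$ consists of the
$\sqsubseteq$-minimal nonzero vectors of its integer kernel. Every integer
kernel vector is a {\it conformal} sum, that is, a sum without cancellation, of
elements of $\G(D)$. A {\it circuit} is a nonzero integer kernel vector with
minimal support and relatively prime entries. We write $x=x^+-x^-$ for the
decomposition into positive and negative parts.

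\begin{Prop}\label{prop:bounds}
Let $D$ be a $d\times n$ integer matrix with entries in $[-U,U]$, and let
$x\in\G(D)$.
\begin{enumerate}
\item[(a)] {\rm\cite{ehk18}} $\|x\|_1\le(2dU+1)^d$.
\item[(b)] {\rm\cite[Chapter 4]{sturmfels96}} $x$ is a conformal sum
$\sum_i\lambda_ic^i$, where the $c^i$ are at most $n$ distinct circuits and
$0<\lambda_i\le1$.
\end{enumerate}
\end{Prop}

By Cramer's rule, each entry of a circuit with support of size $s\ge2$ is
bounded in absolute value by a minor of order $s-1$ of the other columns in its
support.

Let $A,B$ have $n$ columns. The {\it $h$-th lifting} of $(A,B)$ is the matrix of
the map
\[
 x=(x^1,\dots,x^h)\longmapsto\bigl(Ax^1,\dots,Ax^h,\ B(x^1+\dots+x^h)\bigr),
 \qquad x^j\in\Z^n .
\]
A {\it move} is an integer vector in its kernel, and the {\it type} of a move is
its number of nonzero blocks $x^j$. A {\it fiber} is the set of nonnegative
integer vectors with a given image. Two points of a fiber are {\it
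$k$-connected} if they are joined by a path in the fiber whose steps are moves
of type at most $k$. The {\it Graver complexity} $g(A,B)$ is the largest type of
an element of the Graver basis of any lifting. The {\it Markov complexity}
$m(A,B)$ is the least $k$ such that any two points of any fiber of any lifting
are $k$-connected. When $A$ has finite fibers, this is the largest type that
occurs in a minimal Markov basis. Graver bases connect all fibers, so
$m(A,B)\le g(A,B)$.

A {\it minimal zero-sum sequence} is a nonempty finite sequence of vectors with
sum zero, no proper nonempty subsequence of which has sum zero. Subsequences
need not be consecutive. Part (a) of the next proposition is the formula of
\cite{santos03,hosten07}.

\begin{Prop}\label{prop:split}
\begin{enumerate}
\item[(a)] $g(A,B)$ is the largest length of a minimal zero-sum sequence with
terms in $B\G(A)=\{By\mid y\in\G(A)\}$.
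\item[(b)] $m(A,B)\le k$ if and only if $x^-$ and $x^+$ are $k$-connected for
every move $x$ whose blocks all belong to $\G(A)$.
\end{enumerate}
\end{Prop}

\begin{proof}
We {\it split} a move by writing each block as a conformal sum of elements of
$\G(A)$ and making each summand a block of its own. Splitting a Graver basis
element gives a move whose blocks are mapped by $B$ to a minimal zero-sum
sequence. Conversely, every move with blocks in $\G(A)$ that has this property
is a Graver basis element. This proves (a).

In (b) the condition is clearly necessary. For sufficiency let $v,v'$ lie in one
fiber, and split $v'-v$ to obtain $x$. Take a path from $x^-$ to $x^+$, merge
the blocks again, and add $\min(v,v')$. This gives a path from $v$ to $v'$, and
the types of the steps do not increase.
\end{proof}

We call $A$ {\it paired} if for every coordinate $i$ there is a coordinate $i'$
with $y_{i'}=-y_i$ for all $y\in\ker A$. Then all liftings are paired too. If
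$x$ is a Graver basis element of a paired matrix and $v$ lies in the fiber of
$x^+$, then $x^+-v\sqsubseteq x$. Hence this fiber is $\{x^-,x^+\}$; this is the
usual argument for Lawrence matrices \cite[Chapter 7]{sturmfels96}. In
particular,
\begin{equation}\label{eq:paired}
 m(A,B)=g(A,B)\qquad\text{if $A$ is paired.}
\end{equation}
A paired matrix has finite fibers. Large entries can be removed by binary
expansion, as follows.

\begin{Prop}\label{prop:binary}
Suppose that the entries of $A$ and $B$ have absolute value less than $2^E$. In
time polynomial in $E$ and the size of $(A,B)$ one can construct
\begin{enumerate}
\item[(a)] matrices $A',B'$ with entries $0,\pm1$ and $2nE$ columns such that
$m(A',B')=m(A,B)$, and $A'$ has finite fibers if $A$ does;
\item[(b)] $0/1$ matrices $A',B'$ such that $A'$ is paired and
$g(A',B')=g(A,B)$.
\end{enumerate}
\end{Prop}

\begin{proof}
For each variable $y_i$ and $0\le j<E$ take variables $\xi_{ij},\xi'_{ij}$.
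Impose $\xi_{ij}-\xi'_{ij}=0$ and, for $j<E-1$,
$\xi_{ij}+\xi'_{ij}-\xi_{i,j+1}=0$. The integer solutions are the vectors
$\iota(y)$ given by $\xi_{ij}=\xi'_{ij}=2^jy_i$. The rows of $A$ and $B$ can be
rewritten in these variables with coefficients $0,\pm1$. Let $A'$ consist of the
new equations and the rewritten rows of $A$, and let $B'$ be the rewritten $B$.
Then $\iota$ maps $\G(A)$ onto $\G(A')$, commutes with taking positive parts,
and maps the fiber of $x^+$ onto the fiber of $\iota(x^+)$. So (a) follows from
Proposition \ref{prop:split}(b).

For (b) add variables $\bar\xi_{ij}$, and impose instead
$\xi_{ij}+\bar\xi_{ij}=0$, $\xi'_{ij}+\bar\xi_{ij}=0$ and
$\xi_{ij}+\xi'_{ij}+\bar\xi_{i,j+1}=0$. Since $\bar\xi_{ij}=-2^jy_i$, all rows
can now be rewritten with coefficients $0,1$, and $B'\G(A')=B\G(A)$.
\end{proof}

We use three further known results.

\begin{Prop}\label{prop:known}
\begin{enumerate}
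\item[(a)] {\rm\cite{py86}} It is NEXP-complete to decide whether a graph is
$3$-colorable, when the graph is given by a Boolean circuit that computes
adjacency from the binary names of two vertices.
\item[(b)] {\rm(\cite{py93} with \cite{almss98}; see \cite{kmr97})} There is a
rational $0<\delta<1$ for which it is NP-hard to distinguish graphs on $\mu$
vertices that have a Hamiltonian path from those whose vertices cannot be
covered by at most $\delta\mu$ disjoint paths.
\item[(c)] {\rm\cite{alonvu97}} There is a constant $C_0$ such that for every
$a\ge1$ some invertible $0/1$ matrix of order $a$ has an inverse with an entry of
absolute value at least $a^{a/2}C_0^{-a}$.
\end{enumerate}
\end{Prop}

The following small matrix supplies the exponentially many vectors that our
NEXP-hardness proofs need.

\begin{Example}\label{ex:interval}
For $N\ge1$ the Graver basis of $(1,1,-N)$ consists of $\pm(1,-1,0)$ and
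$\pm(j,N-j,1)$, $0\le j\le N$. The first coordinates of these vectors are
exactly the integers in $[-N,N]$.
\end{Example}

\section{Proof of the main theorems}\label{sec:proof}

Lemma \ref{lem:member} gives membership in NEXP. In Lemmas \ref{lem:subset} and
\ref{lem:core} we show that it is NEXP-hard to decide whether a given list of
integers can be completed to a minimal zero-sum sequence by integers from an
interval. The remaining difficulty is that $g$ and $m$ are maxima over all
moves, most of which have nothing to do with this list. Lemma \ref{lem:detect}
overcomes it for $g$, and Lemma \ref{lem:markov} for $m$. Lemma \ref{lem:marked}
is used for graphs.

\begin{Lemma}\label{lem:member}
Both problems in Theorem \ref{thm:main} belong to NEXP.
\end{Lemma}

\begin{proof}
Here ``exponential'' means at most $2^{p(\nu)}$, where $p$ is a polynomial and
$\nu$ is the input length. By Proposition \ref{prop:bounds}(a), the elements of
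$\G(A)$ have exponential norm, so they can be listed in exponential time. By the
same bound, minimal zero-sum sequences in $B\G(A)$ have exponential length. For
(i), guess such a sequence of length at least $k$ and count its zero-sum
subsequences by dynamic programming. The partial sums lie in a box with
exponentially many integer points.

For (ii) we claim that $m(A,B)\ge k$ if and only if there is a move $x$ of
exponential norm, with exactly $h\ge k$ blocks, all nonzero, such that $x^-$ and
$x^+$ are not $(h-1)$-connected. Such a move clearly gives $m(A,B)\ge k$.
Conversely, let $h$ be least such that the $h$-th lifting has a fiber with two
points that are not $(k-1)$-connected. Then $h\ge k$, and $x^-,x^+$ are not
$(k-1)$-connected for some Graver basis element $x$ of this lifting. By the
choice of $h$, every step of type less than $h$ can be replaced by steps of type
less than $k$. So $x^-,x^+$ are not $(h-1)$-connected, and $x$ has type $h$.
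Splitting $x$ shows that its norm is exponential.

Guess $x$. Each set $F_j=\{y\in\Z^n\mid y\ge0,\ Ay=A(x^j)^+\}$ lies in a polytope
whose vertices have exponential norm, so it can be listed. Form a graph on the
pairs $(j,y)$ with $y\in F_j$. Join $(j,y)$ and $(j',y')$ if some point of the
fiber of $x^+$ has $y$ as its $j$-th block and $y'$ as its $j'$-th block. Dynamic
programming over the partial sums decides each adjacency in exponential time.
Two points of the fiber differ by a move of type less than $h$ exactly when they
agree in a block. Hence $x^-$ and $x^+$ are $(h-1)$-connected exactly when
$(1,(x^1)^-)$ and $(1,(x^1)^+)$ lie in one component of the graph.
\end{proof}

The next lemma is a form of the classical encoding of computations by subset
sums \cite{karp72}.

\begin{Lemma}\label{lem:subset}
Suppose that we are given an integer $H\ge1$ and a Boolean circuit whose input
consists of an integer and a certificate. Let $T\subseteq[-H,H]$ be the set of
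integers accepted with some certificate. In polynomial time one can find
integers $u_1,\dots,u_q$ such that an integer $w\in[-H,H]$ is the sum of a
nonempty subsequence of them if and only if $-w\in T$.
\end{Lemma}

\begin{proof}
We may assume that all gates are NAND gates and that the integer is written in
two's complement. Take $0/1$ variables $\zeta$, then $a$ and $\bar a$ for each
wire $a$, and $r$ for each gate. Impose $a+\bar a=\zeta$ for each wire,
$a+b+2c-r=2\zeta$ for each gate with inputs $a,b$ and output $c$, and $c=\zeta$
for the output wire $c$ of the circuit. If $\zeta=0$, all variables vanish. The
solutions with $\zeta=1$ are the accepting computations.

List the variables as $\eta_1,\dots,\eta_q$ and the equations as
$\sum_iE_{ji}\eta_i=0$, $j=1,2,\dots$. The input integer is a linear form
$\sum_i\sigma_i\eta_i$. Put
\[
 \Theta=5+H+\sum_i|\sigma_i|,\qquad u_i=-\sigma_i+\sum_{j\ge1}\Theta^jE_{ji}.
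\]
Suppose that $w=\sum_iu_i\eta_i\in[-H,H]$ for a $0/1$ vector $\eta$. Then
\[
 -\Bigl(w+\sum_i\sigma_i\eta_i\Bigr)+\sum_{j\ge1}\Theta^j\sum_iE_{ji}\eta_i=0 .
\]
The coefficient of each power of $\Theta$ has absolute value less than $\Theta$,
so all these coefficients vanish. Thus a nonzero $\eta$ is an accepting
computation on the integer $-w$. The converse is immediate.
\end{proof}

From now on a {\it coloring instance} is an input of the problem in Proposition
\ref{prop:known}(a). It is {\it positive} if the graph is $3$-colorable and {\it
negative} otherwise.

\begin{Lemma}\label{lem:core}
From a coloring instance one can compute in polynomial time integers $N\ge1$ and
$u_0,\dots,u_q$, $q\ge1$, with the following properties.
\begin{enumerate}
\item[(a)] If the instance is positive, there are integers
$w_1,\dots,w_a\in[1,N]$ such that $w_1,\dots,w_a,u_0,\dots,u_q$ is a minimal
zero-sum sequence.
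\item[(b)] Suppose that the instance is negative, and that integers
$w_1,\dots,w_a\in[-N,N]$ and $\kappa\ge1$ satisfy
$\sum_jw_j+\kappa\sum_{i=0}^qu_i=0$. Then the sequence
$w_1,\dots,w_a,u_1,\dots,u_q$, which omits $u_0$, has a nonempty zero-sum
subsequence.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let the given graph have $K$ vertices. Form a graph $\Gamma$ on the $R=3K$ pairs
(vertex, color). Join two pairs if they have the same vertex, or if they have
adjacent vertices and the same color. The instance is positive if and only if
$\Gamma$ has an independent set of size $K$. Number the vertices of $\Gamma$ by
$v=0,\dots,R-1$. Put $\beta=R^3$ and $N=2\beta^3-1$, and call the numbers
\[
 [v,b]=\beta^3+v^2\beta^2+v\beta+b,\qquad 0\le v<R,\quad b\in\{0,1\},
\]
{\it codes}. They lie in $[1,N]$, and adding at most $R$ of them produces no
carry in base $\beta$.

Say that $[v,b]$ and $[v',b']$ {\it conflict} if $v=v'$, or if $b+b'=2$ and
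$vv'$ is an edge of $\Gamma$. The sum of two codes determines $v+v'$,
$v^2+v'^2$ and $b+b'$. Hence it determines the unordered pair $v,v'$, and
whether the codes conflict. Let $T$ consist of the nonzero integers in $[-N,N]$
that are not codes, together with the sums of two conflicting codes. A Boolean
circuit of polynomial size verifies membership in $T$, with the two codes as the
certificate. Apply Lemma \ref{lem:subset} with $H=RN$ to get $u_1,\dots,u_q$,
and put
\[
 t=R\beta^3+\beta^2\sum_{v<R}v^2+\beta\sum_{v<R}v+K,\qquad
 u_0=-t-u_1-\dots-u_q .
\]

For (a) let $(b_v)$ be the indicator of an independent set of size $K$, and take
the $R$ codes $[v,b_v]$. Their sum is $t$, so the whole sequence has sum zero.
Suppose that it is not minimal. Passing to a complement if necessary, we find a
nonempty zero-sum subsequence that omits $u_0$. It contains some $u_i$, because
codes are positive. The sum of its codes lies in $[0,H]$, and therefore in $T$.
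The leading digit of this sum is the number of codes involved. The sum is not in
$T$ if this number is $0$, $1$ or at least $3$. It is not in $T$ if the number
is $2$ either, since no two of our codes conflict. This is a contradiction.

For (b) suppose that there is no such subsequence. Then no $w_j$ is zero, and no
sum of one or two of the $w_j$ belongs to $T$. So the $w_j$ are codes, no two of
which conflict. In particular $a\le R$, and
$\kappa t=\sum_jw_j<(R+1)\beta^3<2t$. Hence $\kappa=1$. Comparing digits, we see
that $a=R$ and that exactly $K$ of the codes have $b=1$. Their vertices form an
independent set, so the instance is positive, a contradiction.
\end{proof}

We now turn the question of whether a linear form takes the value $1$ on a
Graver basis into a question about a maximum.

\begin{Lemma}\label{lem:detect}
Let $D$ be an integer matrix, $\ell$ an integer linear form, and $J\ge1$ an
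integer with $|\ell(z)|\le J$ for all $z\in\G(D)$. Put $P=200J^2$, and let $D'$
be the matrix of the system
\begin{equation}\label{eq:detect}
 Dz=0,\qquad \ell(z)-s=2(Px_0-x_1),\qquad x_2=Px_1-\ell(z)
\end{equation}
in the variables $w=(z,s,x_0,x_1,x_2)$. Put $F(w)=|x_2|+2|s|$. Then some
$w\in\G(D')$ has $F(w)>P^2$ if and only if some $z\in\G(D)$ has $\ell(z)=1$.
\end{Lemma}

\begin{proof}
The vector $y=(0,0,1,P,P^2)$ solves (\ref{eq:detect}) and has $F(y)=P^2$.

Suppose that $z\in\G(D)$ and $\ell(z)=1$. Then $w=(z,1,1,P,P^2-1)$ is a solution
with $F(w)=P^2+1$. Let $w'\sqsubseteq w$ be an integer solution. Replacing it by
$w-w'$ if necessary, we may assume that $z'=0$. Then $s'$ is even, so $s'=0$ and
$w'$ is an integer multiple of $y$. Its last coordinate forces $w'=0$. Hence
$w\in\G(D')$.

Conversely, let $w\in\G(D')$ have $F(w)>P^2$. Then $y\not\sqsubseteq w$. Write
$z$ as a conformal sum of elements $z^j\in\G(D)$ and put $k_j=\ell(z^j)$. No
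$k_j$ is zero, since otherwise $w=(z^j,0,0,0,0)$.

We first show that $w$ contains most of $\pm y$. Consider the matrix with the
$2J+4$ columns
\[
 \binom kk\ \ (0<|k|\le J),\qquad
 \binom{-1}0,\quad\binom{-2P}0,\quad\binom2{-P},\quad\binom01 .
\]
The multiplicities of the values $k$ among the $k_j$, followed by
$s,x_0,x_1,x_2$, form an element of its Graver basis. Every minor of order two
has absolute value at most $2PJ$, except for the one on the columns of $x_0$ and
$x_1$. The columns of $s$ and $x_0$ are parallel and form a circuit with
$|s|=2P$. So every circuit has $|s|\le2PJ$, and every circuit other than $\pm y$
has $|x_2|\le2PJ$. In the decomposition of Proposition \ref{prop:bounds}(b), the
circuits other than $\pm y$ therefore contribute at most $(2J+4)6PJ\le P^2/4$ to
$F(w)$. Thus $y$ or $-y$ has coefficient larger than $3/4$. After changing the
sign of $w$ if necessary,
\begin{equation}\label{eq:large}
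 x_0\ge1,\qquad x_1>3P/4,\qquad x_2>3P^2/4 .
\end{equation}

Call the numbers $k_j$, together with $|s|$ copies of $-\operatorname{sign}(s)$,
the {\it pieces}. They are nonzero integers in $[-J,J]$ with the even sum
$r=\ell(z)-s=2(Px_0-x_1)$. A subcollection of pieces determines
$z'\sqsubseteq z$ and $s'\sqsubseteq s$. If its sum $r'$ is even, then for
$\epsilon\in\{0,1\}$ it extends to an integer solution $w'$ by
\begin{equation}\label{eq:sub}
 x_0'=\epsilon,\qquad x_1'=\epsilon P-r'/2,\qquad x_2'=Px_1'-\ell(z').
\end{equation}

At most one piece is negative. Otherwise one or two negative pieces have an even
sum $r'\in[-2J,-2]$. Then (\ref{eq:sub}) with $\epsilon=0$ gives
$1\le x_1'\le J$ and $0<x_2'\le PJ+2J$. By (\ref{eq:large}) we have
$w'\sqsubseteq w$ and $w'\ne0,w$, which is impossible. It follows that
\begin{equation}\label{eq:small}
 |\ell(z)|+|s|\le r+2J .
\end{equation}

Next we show that $x_0=1$. Suppose that $x_0\ge2$. If $r\le P$, then
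$x_1\ge3P/2$, and $x_2\ge P^2$ by (\ref{eq:small}), so $y\sqsubseteq w$. Hence
$r>P$. Arrange all but at most one of the positive pieces into groups of one or
two with even sum. Adding these groups one at a time, we reach an even sum
$r'\in[P/2,P/2+2J]$, and $0\le\ell(z')\le r'$. Now (\ref{eq:sub}) with
$\epsilon=1$ gives $0<x_1'\le3P/4$ and $0<x_2'\le3P^2/4$. This again contradicts
the minimality of $w$.

Therefore $x_1=P-r/2$ and $x_2=P^2-Pr/2-\ell(z)$. If $r\ge2$, then
(\ref{eq:small}) gives $F(w)\le P^2-Pr/2+2(r+2J)<P^2$. If $r\le-2$, it gives
$y\sqsubseteq w$. So $r=0$, which means that $\ell(z)=s$, $x_1=P$ and
$x_2=P^2-s$. Since $y\not\sqsubseteq w$, we have $s\ge1$. As at most one piece
is negative, $s=1$ and all $k_j$ are positive. Their sum is $1$, so there is
only one of them. Hence $z\in\G(D)$ and $\ell(z)=1$.
\end{proof}

For the Markov complexity we use a different mechanism. The block representing
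$u_0$ must exchange $M$ units with other blocks. A zero-sum subsequence that
omits $u_0$ opens a buffer, through which these units can pass one at a time.

\begin{Lemma}\label{lem:markov}
Let $N,u_0,\dots,u_q$ be as in Lemma \ref{lem:core}, and put
\[
 U=\max(N,|u_0|,\dots,|u_q|),\qquad J=(2(q+1)U+1)^{q+1}.
\]
Given an integer $M\ge1$, one can construct in polynomial time matrices $A,B$
with $4q+8$ columns and entries in $[-2JM,2JM]$ such that $A$ has finite fibers,
$m(A,B)>M$ if the instance is positive, and $m(A,B)\le2J$ if it is negative.
\end{Lemma}

\begin{proof}
Put $L=JM$. Let $A$ be the direct sum of the following {\it components}.
\begin{itemize}
\item A paired matrix $W$ with six columns and kernel
$\{(y,-y)\mid y\in\ker(1,1,-N)\}$.
\item The row $(1,1)$. We denote the unit vectors of its coordinates by
$\alpha_0,\omega_0$.
\item For each $1\le i\le q$, the row $(2L,2L,1,1)$, with unit vectors
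$\alpha_i,\omega_i,\gamma_i,\bar\gamma_i$.
\end{itemize}
Each component has finite fibers. For $i\ge1$, the fiber of $A$ through
$\alpha_i$ consists of $\alpha_i$, $\omega_i$ and the {\it open points}
\[
 o_{ij}=j\gamma_i+(2L-j)\bar\gamma_i,\qquad 0\le j\le2L .
\]
Up to sign, $\G(A)$ consists of $\G(W)$, the vectors $\omega_i-\alpha_i$ for
$i\ge0$, and the vectors $\gamma_i-\bar\gamma_i$, $o_{ij}-\alpha_i$,
$o_{ij}-\omega_i$ for $i\ge1$.

Let $\tau_1,\dots,\tau_q$ be the unit vectors of $\Z^q$ and put
$\tau_0=-\tau_1-\dots-\tau_q$. The columns of $B$ lie in $\Z\times\Z^q\times\Z$,
and we call their three parts the {\it value}, the {\it tag} and the {\it
level}. Table \ref{tab:B} lists the nonzero columns.

\begin{table}[htbp]
\caption{Nonzero columns of $B$, where $1\le i\le q$}\label{tab:B}
\begin{center}
\begin{tabular}{c|ccccc}
 & first coordinate of $W$ & $\omega_0$ & $\alpha_i$ & $\omega_i$ & $\gamma_i$\\\hline
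value & $1$ & $u_0$ & $-u_i$ & $0$ & $0$\\
tag & $0$ & $\tau_0$ & $0$ & $\tau_i$ & $0$\\
level & $0$ & $M$ & $L$ & $L$ & $1$
\end{tabular}
\end{center}
\end{table}

Passing from $\alpha_i$ to $\omega_i$ adds $u_i$ to the value and $\tau_i$ to the
tag. Passing from $\alpha_i$ to an open point adds $u_i$ to the value and does
not change the tag. By Example \ref{ex:interval}, the values of the elements of
$\G(W)$ are the integers in $[-N,N]$.

Suppose that the instance is positive, and take $w_1,\dots,w_a$ from Lemma
\ref{lem:core}(a). Form a move $x$ from the following blocks: an element of
$\G(W)$ of value $w_j$ for each $j$, the vector $\omega_i-\alpha_i$ for each
$0\le i\le q$, and $M$ copies of $\bar\gamma_1-\gamma_1$. Consider a point in
the fiber of $x^-$. Each of its blocks equals the corresponding block of $x^-$
or of $x^+$, except that a block of the second kind with $i\ge1$ may be open.
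The value equation and Lemma \ref{lem:core}(a) show that either none or all of
the blocks of the first two kinds differ from those of $x^-$. If none does, the
level equation shows that the point is $x^-$. If all do, then $\alpha_0$ has
become $\omega_0$. The tag equation then forces every $\alpha_i$ to have become
$\omega_i$, and the level equation shows that the point is $x^+$. So the fiber
is $\{x^-,x^+\}$, and $m(A,B)>M$.

Suppose now that the instance is negative. We apply Proposition
\ref{prop:split}(b). Let $x$ be a move with blocks in $\G(A)$, and let $\bar B$
be $B$ without its last row. Partition the blocks into {\it packages}, each of
which is mapped by $\bar B$ to a minimal zero-sum sequence. Since
$\bar B\G(A)\subseteq[-U,U]^{q+1}$, Proposition \ref{prop:bounds}(a) shows that a
package has at most $J$ blocks.

A {\it state} of a package assigns to each of its blocks $x^j$ a point in the
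fiber of $A$ through $(x^j)^-$, in such a way that the total value and the total
tag are those of the points $(x^j)^-$. The points $(x^j)^-$ form the initial
state, and the points $(x^j)^+$ form the final state. We claim that
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{every integer between the total levels of the initial and}\\
\text{final states of a package is the total level of a state.}
\end{gathered}
\end{equation}

A block $\pm(\gamma_i-\bar\gamma_i)$ is a package by itself, and it changes the
level by one, so the claim holds for it. In any other package, subtract $L$ from
the level of each block that belongs to a component $i\ge1$. This shifts all
total levels by a constant. The open points of a component now have all levels
in $[-L,L]$, the point $\omega_0$ has level $M$, and all other points have level
zero. A state without open points thus has total level in $[0,L]$. Suppose that
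a state has $p\ge1$ open points and $f$ points $\omega_0$. Varying its open
points gives states of all levels in $[fM-pL,fM+pL]$. This interval contains the
level of the given state, and it contains $[0,L]$ because $0\le fM\le L$.
Consequently, if any state has an open point, the levels of all states form an
interval of integers, and (\ref{eq:claim}) holds.

Assume then that no state has an open point. The package consists of elements of
$\G(W)$, with values $w_1,\dots,w_a$, and of vectors $\pm(\omega_i-\alpha_i)$.
The tags sum to zero, so the signed number $\kappa$ of occurrences of
$\omega_i-\alpha_i$ does not depend on $i$. The level changes by $\kappa M$, and
(\ref{eq:claim}) is trivial if $\kappa=0$. Otherwise we may assume that
$\kappa\ge1$, by exchanging the initial and final states. Lemma
\ref{lem:core}(b) gives a nonempty zero-sum subsequence of
$w_1,\dots,w_a,u_1,\dots,u_q$. By the minimality of the package, it contains
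some $u_i$. Start from the initial state. For each selected $w_j$, move its
block to its final point. For each selected $u_i$, move one block from
$\alpha_i$ to an open point. The total value and tag are unchanged, so this is a
state with an open point. This contradiction proves (\ref{eq:claim}).

We can now connect $x^-$ to $x^+$. A package whose level does not change passes
to its final state in one move. By (\ref{eq:claim}), every other package can
pass to its final state through a sequence of states whose levels rise by one at
each step, or fall by one at each step. The level changes of all packages sum to
zero. So we can always perform the next step of a rising package together with
the next step of a falling one. All these moves have type at most $2J$.
\end{proof}

The last lemma uses the product idea of Karger, Motwani and Ramkumar
\cite{kmr97}.

\begin{Lemma}\label{lem:marked}
Fix $\eta>0$. Given a graph with some marked edges, it is NP-hard to distinguish
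the case where one cycle contains all marked edges from the case where every
cycle contains at most a fraction $\eta$ of them.
\end{Lemma}

\begin{proof}
Let $\Gamma$ be a graph on $\mu\ge12/\delta$ vertices as in Proposition
\ref{prop:known}(b). Construct $H_1$ as follows. For each vertex $v$ take a
marked edge $v'v''$. For each edge $vw$ join both of $v',v''$ to both of
$w',w''$. Finally add two terminals, each adjacent to all $v'$ and $v''$. A
Hamiltonian path of $\Gamma$ gives a path between the terminals through all
marked edges.

Suppose that a path in $H_1$ misses exactly $p$ marked edges. Deleting the
terminals and the ends of these $p$ edges leaves at most $2p+3$ subpaths.
Contracting their marked edges and adding $p$ single vertices, we cover $\Gamma$
by at most $3p+3$ disjoint paths. In the negative case this gives
$p\ge\delta\mu/4$. Every cycle has an unmarked edge, so in this case every path
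and every cycle of $H_1$ has at most $\theta\mu$ marked edges, where
$\theta=1-\delta/4$.

Obtain $H_{j+1}$ from $H_1$ by replacing each marked edge with a copy of $H_j$,
attached at its terminals. Then $H_j$ has $\mu^j$ marked edges, and in the
positive case a path between its terminals contains all of them. Consider a path
between the terminals of $H_{j+1}$, or a cycle that is not contained in one
copy. Its edges in each copy, if there are any, form a path between the
terminals of that copy. By induction, in the negative case every cycle of $H_j$
and every path between its terminals has at most $(\theta\mu)^j$ marked edges.
Choose a constant $j$ with $\theta^j\le\eta$, and join the terminals of $H_j$ by
an unmarked edge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:member} it remains to prove hardness. Take $N,u_0,\dots,u_q$
from Lemma \ref{lem:core}, and consider the row
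\[
 D=(1,2,\dots,N,u_0,\dots,u_q).
\]
This row is exponentially long, and we use it only in the analysis. Let
$z_0,\dots,z_q$ denote the coordinates of $z$ that belong to $u_0,\dots,u_q$. By
Lemma \ref{lem:core}, the instance is positive if and only if some $z\in\G(D)$
has $z_0=\dots=z_q=1$.

Put $V=2\max(N,|u_0|,\dots,|u_q|)+1$, so that $\|z\|_1\le V$ on $\G(D)$, and
define
\[
 \ell(z)=z_0+\sum_{i=1}^q(2V)^i(z_i-z_0).
\]
For $z\in\G(D)$ the numbers $z_0-1$ and $z_i-z_0$ have absolute value less than
$2V$. So $\ell(z)=1$ if and only if $z_0=\dots=z_q=1$. Moreover
$|\ell(z)|\le(2V)^{q+1}$. Apply Lemma \ref{lem:detect} with $J=(2V)^{q+1}$. It
gives a matrix $D'$ with three rows such that the instance is positive if and
only if $F(w)\ge P^2+1$ for some $w\in\G(D')$.

By Proposition \ref{prop:bounds}(a) we can compute an integer $Q$, with
polynomially many digits, that exceeds $\|w\|_1$ for all $w\in\G(D')$. Add two
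variables $f_1,f_2$ and the equations $f_1=Qx_2$ and $f_2=2Qs$. Call the
resulting matrix $D''$; it has five rows. The elements of $\G(D'')$ are the
extensions of the elements $w\in\G(D')$, and their norms are $\|w\|_1+QF(w)$.
Therefore the instance is positive if and only if $\G(D'')$ has an element of
norm at least $k=Q(P^2+1)$.

The first $N$ columns of $D''$ are $je_1$, $1\le j\le N$, where $e_1$ is the
first unit vector. Let $D_0$ consist of the other $q+7$ columns, and put
\[
 A=(1,1,-N,0,\dots,0),\qquad B=(e_1,\ 0,\ 0,\ D_0).
\]
These matrices can be written down in polynomial time. By Example
\ref{ex:interval}, $B\G(A)$ consists of zero, the columns of $D''$ and their
negatives. A minimal zero-sum sequence of length at least three contains neither
zero nor two opposite terms. So the lengths of such sequences in $B\G(A)$ are
exactly the norms, at least three, of the elements of $\G(D'')$. By Proposition
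\ref{prop:split}(a), $g(A,B)\ge k$ if and only if the instance is positive.

Finally, Proposition \ref{prop:binary}(b) and (\ref{eq:paired}) give $0/1$
matrices $A',B'$, where $A'$ has finite fibers, with
$m(A',B')=g(A',B')=g(A,B)$. This completes the proof of both parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Let the coloring instance have length $\nu\ge2$, and let $q,J$ be as in Lemma
\ref{lem:markov}. There is an absolute constant $c$ such that
$\log_2(2J)\le\nu^c$ and $6(4q+8)\le\nu^c$. Put
$\mu=\nu^{\lceil c/\varepsilon\rceil}$ and $M=2^\mu$, so that
$\nu^c\le\mu^\varepsilon$. Apply Lemma \ref{lem:markov}, and then Proposition
\ref{prop:binary}(a) with $E=3\mu$. The number $n=6(4q+8)\mu$ of columns
satisfies $\mu\le n\le\mu^{1+\varepsilon}$. Hence $2J\le2^{n^\varepsilon}$ and
$M\ge2^{n^{1-\varepsilon}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
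Let $\eta>0$ be a small rational constant, and let $H$ be a graph from Lemma
\ref{lem:marked}. We may assume that $H$ is large. Replace each marked edge by a
chain of $|E(H)|^2$ pairs of parallel edges, and let $a$ be the total number of
these pairs. Then subdivide every edge once. The resulting graph $G$ is
bipartite. Since $|E(H)|\le\sqrt a$, it has $e\le6a$ edges, and its cycle space
has dimension $\rho\le a+\sqrt a$. The subdividing vertices make $A_G$ paired,
so $m(A_G)=g(A_G)$. By total unimodularity, $\G(A_G)$ consists of the cycles of
$G$ with alternating signs.

Suppose that one cycle of $H$ contains all marked edges. Let $c^0\in\G(A_G)$ be
a corresponding cycle of $G$. Let $c^1,\dots,c^a$ be the four-cycles coming from
the parallel pairs, each signed so that it cancels two edges of $c^0$. These
$a+1$ vectors are linearly independent, and $c^0+\sum_ib_ic^i\in\G(A_G)$ for
every $b\in\{0,1\}^a$. Take a matrix $X$ as in Proposition \ref{prop:known}(c).
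Let $\xi$ be a column of $X^{-1}$ that contains the large entry, say the $p$-th
column. Then
\[
 \sum_{j=1}^a\xi_j\Bigl(c^0+\sum_{i=1}^aX_{ij}c^i\Bigr)
 -\Bigl(\sum_{j=1}^a\xi_j\Bigr)c^0-c^p=0 .
\]
The first $a+1$ cycles in this relation are linearly independent. So scaling the
coefficients to relatively prime integers gives a minimal zero-sum sequence in
$\G(A_G)$. The coefficient of $c^p$ shows that the scaling factor is a nonzero
integer. Hence
\begin{equation}\label{eq:lower}
 g(A_G)\ge a^{a/2}C_0^{-a}.
\end{equation}

In the other case every cycle of $G$ has length at most
$2\eta a+2\sqrt a\le3\eta a$. Form a matrix with one column for each cycle. It
has rank $\rho$ and at most $2^\rho$ columns. By Hadamard's inequality its
minors have absolute value at most $(3\eta a)^{\rho/2}$, and each of its
circuits has at most $\rho+1$ nonzero entries. Propositions
\ref{prop:bounds}(b) and \ref{prop:split}(a) give
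\[
 g(A_G)\le k:=2^\rho(\rho+1)\bigl\lceil\sqrt{3\eta a}\,\bigr\rceil^{\rho}
 \le(12\eta a)^{a/2}\,2^{o(a)} .
\]
Choose $\eta$ with $C_0\sqrt{12\eta}<C^{-6}$. Then, for large $a$, the
right-hand side of (\ref{eq:lower}) is at least $C^{6a}k\ge C^ek$.
\end{proof}

\section{Discussion}\label{sec:discussion}

A {\it primitive relation} is a relation $\sum_ih_iv^i=0$ with relatively prime
positive integer coefficients, in which every proper subset of the $v^i$ is
linearly independent. Let $c(A,B)$ be the largest value of $\sum_ih_i$ over
primitive relations on elements of $B\G(A)$. For $B=I$, the lower bounds of
\cite{berstein09,kudo12,finhold16} are lower bounds on this number. For pairs,
the proof of Theorem \ref{thm:main} shows directly why it can fall short of the
Graver complexity.

\begin{Example}
Apply the reduction with five linking rows to a $3$-colorable graph with $K$
vertices, where $K$ may be exponential in the input length. By the proofs of
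Lemmas \ref{lem:core} and \ref{lem:detect}, every longest minimal zero-sum
sequence in $B\G(A)$ contains $3K$ distinct codes. A primitive relation in
$\Z^5$ involves at most six distinct vectors.
\end{Example}

Primitive relations nevertheless determine the Graver complexity roughly. This
follows from a theorem of Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer
\cite[Theorem 1.1]{dadush25}: a matrix with $d\ge4$ rows and pairwise
non-collinear columns has at most $\pi d^4\kappa$ columns, where $\kappa\ge1$
bounds the absolute ratio of any two nonzero entries of a circuit.

\begin{Prop}\label{prop:primitive}
Suppose that $B\G(A)$ contains a nonzero vector, and put
$d=\max(4,\operatorname{rank}B)$. Then
$c(A,B)\le g(A,B)\le\pi d^4c(A,B)^4$.
\end{Prop}

\begin{proof}
A primitive relation gives a minimal zero-sum sequence, which proves the first
inequality. Write $c=c(A,B)$, and form a matrix from the nonzero elements of
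$B\G(A)$, taken up to sign. Its circuits have norm at most $c$. Its columns
therefore lie on at most $\pi d^4c$ lines through the origin. The ratio of two
collinear columns is $\pm i/j$ with $1\le i,j\le c$, so each line contains at
most $c^2$ columns. Now apply Propositions \ref{prop:bounds}(b) and
\ref{prop:split}(a).
\end{proof}

A primitive relation has polynomial size, and membership in $\G(A)$ is in coNP.
So deciding whether $c(A,B)\ge k$ is in $\Sigma_2^p$. By Proposition
\ref{prop:primitive}, for $\varepsilon<1/5$ a language in $\Sigma_2^p$ separates
$g(A,B)\ge2^{n^{1-\varepsilon}}$ from $g(A,B)\le2^{n^\varepsilon}$ for all large
$n$. Unless ${\rm NEXP}=\Sigma_2^p$, the Markov complexity is therefore strictly
harder to estimate than the Graver complexity, and it admits no comparable
description by short relations.

We have not determined the exact complexity class for $B=I$. Our results place
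the problems $g(A)\ge k$ and $m(A)\ge k$ (the latter for finite fibers) in NEXP
and show that they are NP-hard. Our NEXP-hardness reductions use $B$ to create
relations among the components of $A$ without changing $\G(A)$, and the identity
matrix does not allow this. In particular, we do not know whether
$g(A_G)=c(A_G,I)$ for all bipartite graphs $G$, or even for the complete ones.
If this holds for all bipartite graphs, then deciding whether $g(A_G)\ge k$ is
NP-complete, by Theorem \ref{thm:graph}.

\end{document}
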